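\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ez}{\mathbf{E}_0}
\newcommand{\Ef}{\mathbf{E}_0^f}
\newcommand{\Qz}{\mathbf{Q}_0}
\newcommand{\Pz}{\mathbf{P}_0}
\newcommand{\Qc}{\mathbf{Q}}
\newcommand{\Tc}{\mathbf{T}}
\newcommand{\LCP}{\mathrm{LCP}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sd}{\mathbin{\triangle}}

\title[Principal Pivot Transforms without Small Negative Minors]{Principal Pivot Transforms without Small Negative Minors: Decisive Rows, Test Vectors, and the Sharp Threshold $2\lowercase{n}/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

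\begin{document}

\begin{abstract}
For a real $n\times n$ matrix $A\notin\Pz$, let $m(A)$ be the least order of a negative principal minor of a principal pivot transform of $A$. Cao showed that a counterexample to Stone's conjecture would satisfy $m(A)\le n-3$, using test vectors with one negative entry. Miri and Effati have since proved the conjecture. We study how far Cao's bound can be improved under weaker hypotheses, which matrices outside $\Pz$ can actually satisfy.

Our main theorem holds for all real matrices $A\notin\Pz$: if $m(A)>2n/3$, then $A$ has at least $2m(A)-n$ rows, any one of which can be negated to produce a $\Pz$-matrix. Both the threshold and the count are best possible. We deduce that $m(A)\le 2n/3$ if $A$ is a $\Qc$-matrix, or if $A$ is semimonotone and its linear complementarity problem is solvable for every feasible vector with one negative entry. In the second class we construct matrices with $m(A)=\lfloor 2n/3\rfloor-2$ for every $n\ge6$, and fully semimonotone matrices with $m(A)=3n/5-3$ for $n=10,15,20,\dots$. For semimonotone $\Qz$-matrices we show that the largest value of $m(A)$ lies between $\lfloor n/2\rfloor$ and $\lfloor 2n/3\rfloor$, but we do not determine it.
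\end{abstract}

\maketitle

\section{Introduction}

Given $A\in\R^{n\times n}$ and $q\in\R^n$, a solution of the \emph{linear complementarity problem} $\LCP(q,A)$ is a vector $z$ with
\[
 z\ge0,\qquad w:=Az+q\ge0,\qquad z^Tw=0.
\]
The vector $q$ is \emph{feasible} if the two inequalities can be satisfied. We write $A_\beta$ for the principal submatrix on an index set $\beta$. When $A_\beta$ is nonsingular, the equation $w=Az$ can be solved for $(z_\beta,w_{\bar\beta})$ in terms of $(w_\beta,z_{\bar\beta})$. The matrix $A^\beta$ of the resulting map is a \emph{principal pivot transform} (PPT) of $A$. We use the following classes, all but the last of which are standard \cite{CPS}:
\begin{itemize}
\item $A\in\Pz$ if it has no negative principal minor;
\item $A\in\Ez$ (\emph{semimonotone}) if no nonzero $z\ge0$ has $(Az)_i<0$ for all $i\in\supp z$;
\item $A\in\Ef$ (\emph{fully semimonotone}) if all its PPTs are semimonotone;
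\item $A\in\Qc$ if $\LCP(q,A)$ is solvable for all $q$, and $A\in\Qz$ if it is solvable for all feasible $q$;
\item $A\in\Tc$ if $\LCP(q,A)$ is solvable for all feasible $q$ with exactly one negative entry.
\end{itemize}
Thus $\Qc\subseteq\Qz\subseteq\Tc$.

Stone \cite{Stone} conjectured that $\Ef\cap\Qz\subseteq\Pz$. Murthy and Parthasarathy \cite{MP} proved this for $n\le4$, and also for matrices whose proper principal minors are nonnegative. Cao \cite{Cao} introduced the invariant
\[
 m(A):=\min\bigl\{|\gamma|:\ \det(A^\beta)_\gamma<0\text{ for some PPT }A^\beta\bigr\},
\]
which makes sense for every $A\notin\Pz$. Cao proved that a counterexample has $4\le m(A)\le n-3$, which settles the case $n\le6$. The argument reduces a smallest negative minor to a signed cycle, restricts how the other indices attach to that cycle, and uses $\Qz$ through test vectors with one negative entry. Its counting step stops at codimension $n-m(A)=3$.

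Miri and Effati \cite{ME} then proved the conjecture in full. No matrix therefore satisfies Cao's hypotheses, and the question of how far the bound can be improved has to be asked in a larger class. The proof in \cite{ME} needs semimonotonicity and solvability in many PPTs, and gives no bound on $m(A)$ when these are known for $A$ alone. We show that semimonotonicity and solvability of the test vectors, for $A$ alone, force a codimension of at least $n/3$, and that this is optimal up to an additive constant. The reason is a structure theorem on principal minors that does not involve complementarity.

\subsection{Main Results}

For $A\notin\Pz$, call an index $v$ \emph{decisive} if negating row $v$ of $A$ produces a $\Pz$-matrix.

\begin{theorem}[Decisive Rows above the Threshold]\label{thm:structure}
Let $A\notin\Pz$ be any real matrix of order $n$. If $m(A)>2n/3$, then $A$ has at least $2m(A)-n$ decisive indices.
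\end{theorem}

A single decisive index already yields an explicit unsolvable problem.

\begin{theorem}[An Unsolvable Test Vector]\label{thm:test}
If $A\notin\Pz$ has a decisive index, then $A\notin\Qc$ and $A\notin\Ez\cap\Tc$.
\end{theorem}

\begin{corollary}[The Bound $m(A)\le 2n/3$]\label{cor:bound}
Let $A\notin\Pz$ have order $n$. If $A\in\Qc$ or $A\in\Ez\cap\Tc$, and in particular if $A\in\Ez\cap\Qz$, then $m(A)\le\lfloor 2n/3\rfloor$.
\end{corollary}

\begin{proof}
Otherwise Theorem~\ref{thm:structure} provides a decisive index, and Theorem~\ref{thm:test} applies.
\end{proof}

The bound $\lfloor2n/3\rfloor$ is at most $n-3$ for $n\ge7$, and is strictly smaller for $n\ge10$. The next two theorems limit any further improvement.

\begin{theorem}[Sharpness of the Threshold and the Count]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item For every $n\ge6$, some $A\in\Ef\setminus\Pz$ of order $n$ has $m(A)=\lfloor2n/3\rfloor$ and no decisive index.
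\item For all integers $m,n$ with $2n/3<m<n$, some $A\notin\Pz$ of order $n$ has $m(A)=m$ and exactly $2m-n$ decisive indices.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower Bounds in the Complementarity Classes]\label{thm:lower}
There are matrices $A\notin\Pz$ of order $n$ with
\begin{enumerate}
\item $A\in\Ez\cap\Tc$ and $m(A)=\lfloor2n/3\rfloor-2$, for every $n\ge6$;
\item $A\in\Ef\cap\Tc$ and $m(A)=3n/5-3$, for every $n\ge10$ divisible by $5$;
\item $A\in\Ez\cap\Qz$ and $m(A)=\lfloor n/2\rfloor$, for every $n\ge2$.
\end{enumerate}
\end{theorem}

Part (1) shows that Corollary~\ref{cor:bound} is within $2$ of the truth for $\Ez\cap\Tc$. Part (2) shows that the theorem of Miri and Effati becomes false when $\Qz$ is replaced by $\Tc$.

The closest precedent for Theorem~\ref{thm:structure} that we know is graph-theoretic. Kosaraju \cite{Kos} proved that if every three directed cycles of a digraph have a common vertex, then all its directed cycles do. If $W$ is the adjacency matrix of a digraph of girth $g>2n/3$, then $m(-W)=g$, and the decisive indices of $-W$ are the vertices lying on every cycle. For these matrices the existence of a decisive index follows from Kosaraju's theorem. A general matrix can have nonempty principal minors of both signs, and their terms can cancel; our proof has to handle both. It starts from Cao's cycle form and extends the idea of Cao's support restriction from single outside indices to paths. The shortening and uncrossing of paths are familiar from matroid intersection. The vector in Theorem~\ref{thm:test} is modelled on those in \cite{Cao} and \cite[Lemma~3.1]{ME}.

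\section{Preliminaries and the Cycle Form}

Call an index set $\beta$ \emph{positive}, \emph{negative} or \emph{singular} according as $\det A_\beta$ is positive, negative or zero. The empty set is positive. We use three standard facts, all found in \cite{CPS}.
\begin{itemize}
\item[(F1)] $\det(A^\beta)_\gamma=\det A_{\beta\sd\gamma}/\det A_\beta$.
\item[(F2)] (Fiedler and Pt\'ak \cite{FP}.) If $A\in\Pz$, then no $x\ne0$ has $x_i(Ax)_i<0$ for all $i\in\supp x$.
\item[(F3)] $A\in\Ez$ if and only if $\LCP(q,A)$ has only the zero solution for every $q>0$. Hence $A\in\Ef$ if and only if every solution with $z+w>0$ and nonsingular support is the only solution of its problem.
\end{itemize}
By (F1),
\begin{equation}\label{eq:distance}
 m(A)=\min\{|P\sd N|:\ P\text{ positive},\ N\text{ negative}\}.
\end{equation}
An index $v$ is decisive exactly when it lies in every negative set and in no positive set. Equivalently, two nonsingular sets have opposite signs exactly when $v$ lies in their symmetric difference. So $m(A)$ and the set of decisive indices are unchanged by PPTs.

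The \emph{digraph} of a matrix $M$ has an arc $i\to j$ whenever $M_{ij}\ne0$. A \emph{cover} of $\beta$ is a permutation $\pi$ of $\beta$ such that every $i\to\pi(i)$ is an arc. A nonsingular set has a cover, and a set with exactly one cover is nonsingular.

The following lemma is essentially \cite[Theorem~1.1]{Cao}. We include a proof because we assume neither $\Ef$ nor $\Qz$.

\begin{lemma}[Cycle Form]\label{lem:cycle}
Let $M$ be a PPT of $A$ having a negative set $\alpha$ of size $m=m(A)$. Then $\alpha$ can be labelled by $\Z_m$ so that the arcs of $M_\alpha$ are exactly $i\to i+1$.
\end{lemma}

\begin{proof}
A nonempty proper subset of $\alpha$ is at distance less than $m$ from both $\emptyset$ and $\alpha$, so it is singular by \eqref{eq:distance}. Since $\alpha$ has a cover, it contains a directed cycle. A shortest such cycle has no chord, so its vertex set has exactly one cover and is nonsingular. That vertex set must be $\alpha$.
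\end{proof}

\section{Ears, the Window Lemma, and Decisive Indices}

In this section $M$ and $\alpha=\Z_m$ are as in Lemma~\ref{lem:cycle}, and all signs of sets refer to $M$. We put $p=|\bar\alpha|=n-m$ and assume $m>2n/3$, that is,
\[
 2p<m.
\]
Picture a circle with \emph{nodes} $x\in\Z_m$, on which the index $i\in\alpha$ is the segment from node $i-1$ to node $i$. For integers $a\le b$, let $(a,b]$ denote $\{a+1,\dots,b\}$ reduced modulo $m$.

An \emph{ear} from node $x$ to node $y$ is a walk
\[
 x\to k_1\to\dots\to k_\ell\to y+1
\]
with $\ell\ge1$ and distinct $k_1,\dots,k_\ell\in\bar\alpha$. Its \emph{interior} is $K=\{k_1,\dots,k_\ell\}$ and its \emph{length} is $|K|$. A \emph{chain} is a sequence of ears with pairwise disjoint interiors, each starting at the node where the previous one ends.

If $x\ne y$, the ear closes a cycle on $\gamma\cup K$, where $\gamma=\{y+1,\dots,x\}$. We call the ear \emph{regular} if $x\ne y$ and $\gamma\cup K$ is nonsingular, and we give it the sign of that set. Its \emph{span} $S$ and \emph{displacement} $\phi$ are
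\[
 S=\gamma,\quad \phi=-|S|\quad\text{(positive ear)};\qquad
 S=\alpha\setminus\gamma,\quad \phi=|S|\quad\text{(negative ear)}.
\]
In both cases $\phi\equiv y-x\pmod m$, and $S$ is the set of segments crossed in moving from $x$ to $x+\phi$.

\begin{lemma}[Span Inequalities]\label{lem:span}
Every regular ear has $|S|\le|K|$. Two regular ears of opposite signs satisfy
\[
 |S\sd S'|\le|K\sd K'|\qquad\text{and}\qquad |S\cup S'|\le|K\cup K'|.
\]
\end{lemma}

\begin{proof}
A positive set $S\cup K$ and a negative set $(\alpha\setminus S')\cup K'$ are at distance $m-|S\sd S'|+|K\sd K'|$, which is at least $m$ by \eqref{eq:distance}. Comparing instead with the negative set $\alpha$ or the positive set $\emptyset$ gives $|S|\le|K|$ and $|S'|\le|K'|$. Adding these three inequalities gives $2|S\cup S'|\le2|K\cup K'|$.
\end{proof}

Let $\pi$ be a cover of $\gamma\cup K$, where now $\gamma\subseteq\alpha$ and $K\subseteq\bar\alpha$ are arbitrary. For $i\in\gamma$, define $\rho(i)$ by letting $\rho(i)+1$ be the first of $\pi(i),\pi^2(i),\dots$ to lie in $\gamma$. Then $\rho$ is a bijection from $\gamma$ onto $\gamma-1$. For each $i\in\gamma$, either $\pi(i)=i+1$ and $\rho(i)=i$, or $\pi$ contains an ear from $i$ to $\rho(i)$. These ears have disjoint interiors in $K$.

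\begin{lemma}[Splitting]\label{lem:split}
Suppose an ear from $x$ to $y\ne x$, with interior $K$, is not regular. Then there is a chain of strictly shorter ears from $x$ to $y$, with interiors in $K$, whose intermediate nodes lie in $\{y+1,\dots,x-1\}$.
\end{lemma}

\begin{proof}
Let $\gamma=\{y+1,\dots,x\}$. The ear and the cycle arcs inside $\gamma$ form a cover of the singular set $\gamma\cup K$, so there is a second cover $\pi$. Its map $\rho$ is injective, $x$ is not in its image, and $y$ is the only element of its image outside $\gamma$. Hence $x,\rho(x),\rho^2(x),\dots$ reaches $y$ without repetition. This gives a chain with intermediate nodes as required.

The ears of this chain are shorter than the given one, unless the chain is a single ear with interior $K$. In that case $\pi$ uses cycle arcs everywhere else, so this ear visits $K$ in a different order. At the first place where the two orders differ, it has an arc that jumps ahead along the given ear. Using that arc as a shortcut gives a shorter ear from $x$ to $y$ inside $K$.
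\end{proof}

By induction on length, every ear from $x$ to $y$ has a \emph{refinement}: a chain of regular ears from $x$ to $y$ with interiors in $K$. We take the empty chain if $x=y$. By Lemma~\ref{lem:span}, the displacements in a refinement sum to an integer $\phi\equiv y-x$ with $|\phi|\le|K|\le p$. Since $2p<m$, at most one integer in $[-p,p]$ has a given residue. So $\phi$ does not depend on the refinement, and we call it the displacement of the ear. For the same reason, the displacements in the chain of Lemma~\ref{lem:split} sum to $\phi$.

Lift a refinement to a walk in $\Z$ from $x$ to $x+\phi$. If $\phi<0$, every segment of $(x+\phi,x]$ is crossed backwards by some step. Hence the spans of the positive ears of the refinement cover $(x+\phi,x]$.

Let $V^+$ and $V^-$ be the unions of the spans of all positive and all negative regular ears, respectively.

\begin{lemma}[Winding]\label{lem:winding}
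Every positive set $P$ has $P\cap\alpha\subseteq V^+$, and every negative set $N$ has $\alpha\setminus N\subseteq V^-$.
\end{lemma}

\begin{proof}
Let $\gamma\cup K$ be nonsingular. Take a cover of it and refine all the ears of that cover. This gives regular ears $E_j$ with disjoint interiors in $K$, so $|\sum_j\phi_j|\le p$.

Traverse each segment $i\in\gamma$ forwards, and traverse the span of each $E_j$ from its initial node to its final node. Since $\rho$ maps $\gamma$ bijectively onto $\gamma-1$, every node is entered as often as it is left. The net number of forward crossings is therefore the same integer $\omega$ for every segment:
\begin{equation}\label{eq:winding}
 \mathbf 1_\gamma-\sum_{E_j\text{ positive}}\mathbf 1_{S_j}+\sum_{E_j\text{ negative}}\mathbf 1_{S_j}=\omega\quad\text{on }\alpha.
\end{equation}
Summing over $\alpha$ gives $|\gamma|+\sum_j\phi_j=\omega m$. If $\gamma\cup K$ is positive, comparison with $\alpha$ gives $|\gamma|\le p$. Then $|\omega|m\le2p<m$, so $\omega=0$. If it is negative, comparison with $\emptyset$ gives $m-|\gamma|\le p$, and in the same way $\omega=1$. Both claims now follow from \eqref{eq:winding}.
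\end{proof}

\begin{lemma}[Window]\label{lem:window}
Suppose a positive regular ear with displacement $\phi$ and an arbitrary ear with displacement $\psi$ start at the same node $x$. Then $|\psi-\phi|\le p$.
\end{lemma}

\begin{proof}
This is clear if $\psi\le0$, so let $\psi>0$. We claim that $(x,x+\psi]$ lies in the span of a single negative regular ear, and use induction on the length of the second ear. If that ear is regular, it will do. Otherwise lift the chain of Lemma~\ref{lem:split} to a walk in $\Z$ from $x$ to $x+\psi$. None of its nodes lies strictly between $x$ and $x+\psi$. So one of its ears goes from a node $\le x$ to a node $\ge x+\psi$, and the induction hypothesis applies to that ear.

Let $S'$ be the resulting span, and let $S=(x+\phi,x]$. The sets $S$ and $(x,x+\psi]$ are disjoint because $\psi-\phi\le2p<m$. Lemma~\ref{lem:span} gives $\psi-\phi\le|S\cup S'|\le p$.
\end{proof}

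Suppose that an ear from $x$ to $y$ and an ear from $x'$ to $y'$ have interiors $K,K'$ with a common index. Exchange their tails at that index and delete any closed subwalks in $\bar\alpha$. This gives two \emph{crossed ears}, from $x$ to $y'$ and from $x'$ to $y$. Their interiors lie in $K\cup K'$, and their lengths sum to at most $|K|+|K'|$.

\begin{lemma}[Existence of a Decisive Index]\label{lem:exists}
We have $|V^+|\le p$, and some index of $\alpha$ is decisive.
\end{lemma}

\begin{proof}
Among all families of positive regular ears whose spans cover $V^+$, choose one of least total length. It suffices for the first claim to show that its interiors are disjoint, since then $|V^+|\le\sum|S_j|\le\sum|K_j|\le p$.

Suppose two members, from $x$ to $y$ and from $x'$ to $y'$, have intersecting interiors $K,K'$. Let their displacements be $\phi,\phi'$. Let $\psi,\psi'$ be the displacements of the crossed ears starting at $x,x'$. Then $\psi+\psi'\equiv\phi+\phi'\pmod m$, while Lemma~\ref{lem:window} gives
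\[
 |\psi+\psi'-\phi-\phi'|\le2p<m.
\]
Hence $\psi+\psi'=\phi+\phi'$. We can therefore represent the four nodes by integers so that
\[
 y-x=\phi,\qquad y'-x'=\phi',\qquad y'-x=\psi,\qquad y-x'=\psi'.
\]
One of the four ears goes from $\max(x,x')$ to $\min(y,y')$. The positive ears in its refinement cover both $(y,x]$ and $(y',x']$, and their total length is at most $|K\cup K'|<|K|+|K'|$. This contradicts the choice of the family.

By Lemma~\ref{lem:winding}, at most $p$ indices of $\alpha$ belong to some positive set. The matrix $M^\alpha$ also satisfies the hypotheses of this section with the same set $\alpha$, suitably relabelled. By (F1), its positive sets are the sets $N\sd\alpha$ with $N$ negative for $M$. So at most $p$ indices of $\alpha$ are missed by some negative set of $M$. Since $2p<m$, some index of $\alpha$ is of neither kind, and it is decisive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
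By Lemma~\ref{lem:winding}, every index of $\alpha$ outside $V:=V^+\cup V^-$ is decisive. As $m-p=2m-n$, it remains to prove $|V|\le p$.

Rotate the labels so that the index $0$ is decisive, and represent the nodes by $0,\dots,m-1$. No span contains a decisive index. Thus the span of a regular ear is the interval between its two end nodes, and the ear is positive exactly when it goes from right to left. The spans in a refinement of any ear cover the interval between its end nodes.

Choose regular ears $E_1,\dots,E_h$ whose spans cover $V$, with least total length. No span is covered by the others. So we may order them as $S_j=(l_j,r_j]$ with both $l_j$ and $r_j$ increasing, and then $r_a<l_b$ whenever $b\ge a+2$. Suppose that the interiors $K_a$ and $K_b$ meet, where $a<b$.
\begin{itemize}
\item If $E_a$ and $E_b$ have the same sign, one of the crossed ears has end nodes $l_a$ and $r_b$. Its refinement can replace $E_a$ and $E_b$, and has total length at most $|K_a\cup K_b|<|K_a|+|K_b|$.
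\item If they have opposite signs and $b\ge a+2$, the crossed ears have end nodes $\{l_a,l_b\}$ and $\{r_a,r_b\}$. Their refinements together cover $(l_a,r_b]$, with total length at most $|K_a|+|K_b|$. They can replace all of $E_a,E_{a+1},\dots,E_b$.
\end{itemize}
Both cases contradict minimality. So two interiors can meet only if the ears are consecutive and have opposite signs.

Put $S_0=S_{h+1}=K_0=K_{h+1}=\emptyset$. Lemma~\ref{lem:span} now gives
\[
 |S_j\sd S_{j+1}|\le|K_j\sd K_{j+1}|\qquad(0\le j\le h).
\]
Indeed, when $K_j\cap K_{j+1}=\emptyset$ this follows from $|S|\le|K|$, and otherwise the two ears have opposite signs. Each element of $V$ lies in one span or in two consecutive spans, so it contributes exactly $2$ to the sum of the left sides. The same holds for $\bigcup K_j$ and the right sides. Hence $2|V|\le2|\bigcup K_j|\le2p$.
\end{proof}

\section{The Unsolvable Test Vector}

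\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $v$ be decisive, and let $\widehat A\in\Pz$ be obtained from $A$ by negating row $v$.

Take $q_v=-1$ and $q_j=1$ for $j\ne v$. A solution $z$ would have $(Az)_v\ge1$, so $z\ne0$, and $(Az)_j=-1$ for $j\in\supp z\setminus\{v\}$. Then $z_j(\widehat Az)_j<0$ throughout $\supp z$, contrary to (F2). Hence $A\notin\Qc$.

This vector need not be feasible. Assuming $A\in\Ez$, we now construct one that is.

\medskip
\noindent\textbf{Step 1: A path from $v$.}
We claim that there are a directed path $v=v_0\to\dots\to v_r$ in the digraph of $A$, with $r\ge0$, and an index $l$ such that
\begin{equation}\label{eq:config}
 A_{v_rl}>0,\qquad A_{v_il}=0\quad(0\le i<r).
\end{equation}
A negative set contains $v$ and has a cover, so $v$ lies on a directed cycle. Let $v_0\to\dots\to v_g=v_0$ be a shortest cycle through $v=v_0$. Then $A_{v_iv_j}=0$ for $i+1<j\le g$. If every entry $A_{v_iv_{i+1}}$ were negative, then for small $\varepsilon>0$ the vector $z=\sum_{j=1}^g\varepsilon^{g-j}e_{v_j}$ would have $(Az)_i<0$ on its support, contrary to $A\in\Ez$. So some $A_{v_rv_{r+1}}$ is positive, and \eqref{eq:config} holds with $l=v_{r+1}$.

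Among all paths from $v$ and indices $l$ satisfying \eqref{eq:config}, choose a pair with $r$ least. Minimality has two consequences.
\begin{itemize}
\item[(a)] In every column, the first nonzero entry among rows $v_0,\dots,v_{r-1}$, if there is one, is negative. Otherwise we could truncate the path.
\item[(b)] $A_{v_iv_j}=0$ for $i+1<j\le r$. Otherwise we could take a shortcut.
\end{itemize}
Together these give $A_{v_iv_{i+1}}<0$ for $i<r$.

\medskip
\noindent\textbf{Step 2: The vector.}
Put
\[
 q_{v_i}=0\quad(i<r),\qquad q_{v_r}=-1,\qquad q_j=t\quad\text{for all other }j.
\]
For large $t>0$, the vector $e_l/A_{v_rl}$ shows that $q$ is feasible. Suppose that $z$ solves $\LCP(q,A)$.

By induction on $i<r$, we have $z_j=0$ whenever $A_{v_ij}\ne0$. Indeed, the columns that are nonzero in an earlier row contribute nothing to $(Az)_{v_i}$. The other columns contribute nonpositive terms by (a), and $(Az)_{v_i}\ge0$. It follows that
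\[
 z_{v_1}=\dots=z_{v_r}=0,\qquad (Az)_{v_i}=0\quad(i<r),\qquad (Az)_{v_r}\ge1.
\]
In particular $z\ne0$, and $(Az)_j=-t$ for $j\in\supp z\setminus\{v\}$.

For small $\varepsilon>0$, set
\[
 x=z-\sum_{i=1}^r\varepsilon^{\,r+1-i}e_{v_i}.
\]
For $i<r$, (b) shows that the dominant term of $(Ax)_{v_i}$ is $-A_{v_iv_{i+1}}\varepsilon^{r-i}>0$. By continuity, $(Ax)_{v_r}>0$ and $(Ax)_j<0$ for $j\in\supp z\setminus\{v\}$. We also have $x_v\ge0$, and $x_{v_i}<0$ for $1\le i\le r$. Thus $x\ne0$ and $x_j(\widehat Ax)_j<0$ throughout $\supp x$, contrary to (F2). Hence $A\notin\Tc$.
\end{proof}

\section{Extremal Constructions}

Our examples come from small matrices by three operations. The first gives weights to the indices. For $F\in\R^{d\times d}$ and positive integers $s=(s_1,\dots,s_d)$, let $F[s]$ be the matrix of order $\sum s_a$ representing the map
\[
 w_{a,1}=\sum_bF_{ab}\,z_{b,s_b},\qquad w_{a,i}=-z_{a,i-1}\quad(2\le i\le s_a).
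\]
We call $\{(a,1),\dots,(a,s_a)\}$ the \emph{block} of $a$.

\begin{lemma}[Subdivision]\label{lem:subdiv}
Every nonsingular set of $F[s]$ is a union of blocks, and the minor on the blocks of $\gamma$ equals $\det F_\gamma$. If $F$ belongs to one of $\Ez$, $\Ef$, $\Tc$, $\Qz$, then $F[s]$ belongs to the same class.
\end{lemma}

\begin{proof}
For $i\ge2$, the entry $-1$ in position $((a,i),(a,i-1))$ is the only nonzero entry of its row and of its column. So a set with a cover is a union of blocks. Covers of a union of blocks correspond to covers in $F$. Each inserted index lengthens a cycle by one and contributes a factor $-1$, so the terms of the determinant are unchanged.

Suppose that $z\ge0$ is nonzero and $F[s]z$ is negative on $\supp z$. If $z_{a,i}>0$, then $z_{a,1}>0$. Put $x_b=z_{b,s_b}$. Then $(Fx)_a<0$ for every block $a$ that meets $\supp z$. So $x\ne0$ and $Fx$ is negative on $\supp x$. This proves the claim for $\Ez$. The PPT of $F[s]$ on the blocks of $\gamma$ is $F^\gamma[s]$, with the order reversed inside those blocks. This proves the claim for $\Ef$.

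Finally, let $q$ be feasible for $F[s]$. Then $q_{a,i}\ge0$ for $i\ge2$. The vector $\bar q=(q_{a,1})_a$ is feasible for $F$ and has the same number of negative entries as $q$. A solution $x$ of $\LCP(\bar q,F)$ extends to a solution of $\LCP(q,F[s])$ as follows. If $x_a=0$, put $z=0$ on the block of $a$. Otherwise put $z_{a,s_a}=x_a$ and $z_{a,i-1}=q_{a,i}$ for $i\ge2$.
\end{proof}

The other two operations double the order. Index the rows and columns of
\[
 F^\flat=\begin{pmatrix}0&-F\\ I&0\end{pmatrix},\qquad
 F^\sharp=\begin{pmatrix}0&I\\ -F&I\end{pmatrix}
\]
by $1,\dots,d,1',\dots,d'$.

\begin{lemma}[Doubling]\label{lem:double}
For every $F\in\R^{d\times d}$:
\begin{enumerate}
\item The minor of $F^\flat$ on $\gamma\cup\delta'$ is $\det F_\gamma$ if $\gamma=\delta$, and $0$ otherwise. Moreover $F^\flat\in\Ef$.
\item The minor of $F^\sharp$ on $\gamma\cup\delta'$ is $\det F_\gamma$ if $\gamma\subseteq\delta$, and $0$ otherwise. Moreover $F^\sharp\in\Ez$.
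\item If $F$ has positive diagonal, then $F^\sharp\in\Tc$.
\item If $F\in\Ef$, then $F^\sharp\in\Ef$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $\gamma\ne\delta$, the submatrix has a zero row or column. Otherwise it is $(F_\gamma)^\flat$, whose determinant is $\det F_\gamma$. Suppose that $(z,y)\ge0$ and that its image $(-Fy,z)$ is negative on its support. Then $y=0$, and hence $z=0$. So $F^\flat\in\Ez$. The PPT on $\gamma\cup\gamma'$ has the same shape, with another matrix in place of $F$, once $j$ and $j'$ are interchanged for $j\in\gamma$. Hence $F^\flat\in\Ef$.

(2) If $\gamma\not\subseteq\delta$, there is a zero row. Otherwise expansion along the columns of $(\delta\setminus\gamma)'$ leaves $(F_\gamma)^\sharp$, whose determinant is $\det F_\gamma$. If the image $(y,y-Fz)$ of $(z,y)\ge0$ is negative on its support, then $z=0$, and hence $y=0$.

For (3) and (4), write $\LCP((q,b),F^\sharp)$ as
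\[
 w=q+y,\qquad u=b-Fz+y,\qquad z,y,w,u\ge0,\qquad z^Tw=y^Tu=0.
\]
Every solution has $y=\max(0,Fz-b)$, and so is determined by $z$.

(3) If $q\ge0$, take $z=0$. If $q_j$ is the only negative entry of $q$, take $z=z_je_j$ with $z_j=\max(0,b_j-q_j)/F_{jj}$. With $y$ as above, $y_j=F_{jj}z_j-b_j\ge-q_j$, and equality holds when $z_j>0$. So we have a solution in both cases.

(4) We use (F3). Let $(z,y)$ be a solution with $z+w>0$, $y+u>0$ and nonsingular support. Let $(\tilde z,\tilde y)$ be any solution, with slacks $(\tilde w,\tilde u)$. Put $J=\{j:q_j\le0\}$. Both $z$ and $\tilde z$ vanish outside $J$.

If $q_j<0$, then $y_j,\tilde y_j>0$, so $u_j=\tilde u_j=0$. If $q_j=0$, then $w_j=y_j$. Since $\supp z\subseteq\supp y$ by (2), this forces $z_j=0$. Hence $y_j=w_j>0$ and $u_j=0$.

It follows that $z_J$ and $\tilde z_J$ both solve $\LCP((q-b+\tilde u)_J,F_J)$, with slacks $(w+\tilde u)_J$ and $\tilde w_J$. The first solution has $z_J+(w+\tilde u)_J>0$, and its support is nonsingular by (2). The matrix $F_J$ is fully semimonotone, because its PPTs are principal submatrices of PPTs of $F$. So $\tilde z=z$ by (F3).
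\end{proof}

In the next two proofs, let
\[
 H=\begin{pmatrix}1&-1&-1\\-1&1&-1\\-1&-1&1\end{pmatrix}.
\]
Its principal minors of orders $1$, $2$, $3$ are $1$, $0$, $-4$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(1) Write $n=s_1+s_2+s_3$ with the parts as equal as possible, so that each $s_a\ge2$. Subdivide $H^\flat$, giving weight $s_a-1$ to the index $a$ and weight $1$ to $a'$. By Lemmas~\ref{lem:subdiv} and~\ref{lem:double}(1), the resulting matrix $A$ is fully semimonotone. Its nonempty positive sets are three disjoint sets of sizes $s_1,s_2,s_3$, and its only negative set is their union. So $m(A)=n-\max_a s_a=\lfloor2n/3\rfloor$. Every index lies in a positive set, so none is decisive.

(2) The nonempty nonsingular sets of
\[
 F=\begin{pmatrix}0&1&1\\1&0&0\\1&0&0\end{pmatrix}
\]
are $\{1,2\}$ and $\{1,3\}$, and both are negative. Take $A=F[s]$ with $s=(2m-n,\,n-m,\,n-m)$. Then $A$ has order $n$ and $m(A)=m$. Its decisive indices are exactly those in the first block.
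\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $F\notin\Pz$, let $F^\sharp[s,1]$ be the subdivision of $F^\sharp$ with weight $s_a$ on $a$ and weight $1$ on $a'$. By Lemma~\ref{lem:double}(2), the sign of a nonsingular set depends only on its unprimed part, and every primed index may be added to it. Hence \eqref{eq:distance} gives
\begin{equation}\label{eq:msharp}
 m(F^\sharp[s,1])=m(F[s]).
\end{equation}

(1) Take $A=H^\sharp[s,1]$, where $s_1+s_2+s_3=n-3$ with the parts as equal as possible. Lemmas~\ref{lem:subdiv} and~\ref{lem:double} give $A\in\Ez\cap\Tc$. By \eqref{eq:msharp}, $m(A)=\lfloor2(n-3)/3\rfloor=\lfloor2n/3\rfloor-2$.

(2) Let $W$ be the adjacency matrix of the digraph on $\Z_5$ with arcs $i\to i+1$ and $i\to i+2$. Put
\[
 \Sigma=\operatorname{diag}(1,1,1,-1,-1),\qquad G=-\Sigma W\Sigma.
\]
Every directed cycle has at least three vertices, so no two cycles are disjoint. Every cover of a nonempty set is therefore a single cycle, and it contributes $-1$ to the corresponding minor of $G$. So $\emptyset$ is the only positive set of $G$, and the negative sets are the vertex sets of cycles. These include $\{0,1,3\}$ and all sets of size $4$ or $5$. Thus $m(G)=3$, and the PPT $F=G^{-1}$ has positive diagonal and negative determinant. Note also that neither $\{0,1,2\}$ nor $\{3,4\}$ contains a cycle.

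We claim that $G\in\Ef$. Suppose that $x\ge0$ has support $\gamma\ne\emptyset$, and that $G^\beta x$ is negative on $\gamma$. By (F2), $\gamma$ contains a negative set of $G^\beta$. If $\beta\ne\emptyset$, the only such set is $\beta$, by (F1). So $\beta\subseteq\gamma$ in every case. Undoing the pivot gives a vector $z$ with support $\gamma$, negative on $\beta$ and positive on $\gamma\setminus\beta$, such that $z_j(Gz)_j<0$ on $\gamma$.

The vector $u=\Sigma z$ then has $u_j(Wu)_j>0$ on $\gamma$. So each $j\in\gamma$ has an out-neighbour at which $u$ has the same sign. Consequently each of the sets $\{j:u_j>0\}$ and $\{j:u_j<0\}$ is empty or contains a cycle. As no two cycles are disjoint, $u$ has constant sign on $\gamma$. Now $z$ has constant sign on a set containing a cycle, namely on $\beta$ if $\beta\ne\emptyset$ and on $\gamma$ otherwise. The diagonal of $\Sigma$ is therefore constant on a cycle, a contradiction.

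Hence $F\in\Ef$. Take $A=F^\sharp[s,1]$ with all $s_a=n/5-1$. Lemmas~\ref{lem:subdiv} and~\ref{lem:double} give $A\in\Ef\cap\Tc$, and \eqref{eq:msharp} gives $m(A)=3(n/5-1)$.

(3) The matrix $F=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ is semimonotone. It lies in $\Qc$: if the smallest entry $q_j$ of $q$ is negative, then $-q_je_j$ is a solution. Its only negative set is $\{1,2\}$, and both singletons are positive. Take $A=F[s]$ with $s=(\lfloor n/2\rfloor,\lceil n/2\rceil)$ and apply Lemma~\ref{lem:subdiv}.
\end{proof}

\begin{remark}[Necessity of the Hypotheses and the Remaining Gaps]
Neither hypothesis in the $\Ez\cap\Tc$ case of Corollary~\ref{cor:bound} can be dropped. Subdivisions of the $1\times1$ matrix $(-1)$ lie in $\Qz$, subdivisions of $(-1)^\flat$ lie in $\Ef$, and all of them have $m(A)=n$.

Our results determine the largest $m(A)$ up to an additive $2$ in $\Ez\cap\Tc$. They do not determine it in the two subclasses. The asymptotically largest ratio $m(A)/n$ lies in $[3/5,2/3]$ for $\Ef\cap\Tc$, and in $[1/2,2/3]$ for $\Ez\cap\Qz$. By Theorem~\ref{thm:sharp}(1), a smaller upper bound cannot come from lowering the threshold in Theorem~\ref{thm:structure}, even for fully semimonotone matrices.
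\end{remark}

\end{document}
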